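# Existential-Positive Queries with Small Monotone Circuits but No Small Positive Few-Variable Rewritings

Claude

*Autonomous unpublished manuscript*

## Abstract

Berkholz and Chen proved that compiling existential-positive queries to bounded-variable positive logic can require exponential size. Their queries resist compilation because they have no small monotone circuits. We ask whether this is the only obstruction, and show that it is not.

We construct a class of existential-positive sentences that can be evaluated in polynomial time and by polynomial-size monotone circuits. Given a bound $N$ on the size of the database, a sentence of size $n$ in the class even has a *one-variable* nonrecursive Datalog rewriting of size polynomial in $n$ and $N$. Without such a bound the situation changes. For every $\varepsilon>0$, infinitely many of the sentences need size $2^{n^{1-\varepsilon}}$ in any negation-free rewriting with up to $n^{\delta/\log\log n}$ variables, where $\delta>0$ depends on $\varepsilon$. This holds unconditionally, and even if universal quantifiers, shared subqueries and recursion are allowed. We also determine the signatures over which an exponential separation of this kind occurs; they include the signature of directed graphs. The lower bound cannot come from circuit complexity, and we prove it by a new direct method.

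## 1 Introduction

**Overview.** A standard way to evaluate a query is to rewrite it with few variables and then compute its subformulas bottom-up [19]. For existential-positive queries of bounded arity, this method accounts for all fixed-parameter tractability. Under the usual assumptions, a class of such queries is fixed-parameter tractable exactly when its members are equivalent to sentences with a bounded number of variables. This is Chen's extension [5] of Grohe's theorem on conjunctive queries [11].

For *polynomial* time, the size of the rewriting matters too. Berkholz and Chen [3] showed that it can be exponential. They translate a positive bounded-variable sentence into a monotone circuit, and apply this to sentences that encode the clique problem. These sentences are hard to compile because they are hard to evaluate without negation.

This paper concerns the converse. *If a class of existential-positive queries can be evaluated efficiently without negation, does it have small negation-free rewritings with few variables?* A positive answer would be a polynomial-time counterpart of the theorems of Grohe and Chen. It would also mean that the circuit method detects every superpolynomial blow-up.

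**Three notions of efficiency.** Let $\varphi$ range over a class of sentences, and put $n=\|\varphi\|$. Consider the following properties.

1. There is a negation-free rewriting of $\varphi$, with a bounded number of variables and size polynomial in $n$, that is correct on all databases.
2. For every $N$, there is such a rewriting, of size polynomial in $n$ and $N$, that is correct on databases with at most $N$ elements.
3. For every $N$, a monotone circuit of size polynomial in $n$ and $N$ evaluates $\varphi$ on databases with $N$ elements.

Each property implies the next. Circuits can reuse intermediate results, so we give rewritings the same ability. Our rewritings are *programs*, which may name subqueries and may be recursive.

### 1.1 Our contribution

We construct a polynomial-time class that has property (2) with a single variable and violates property (1) by a wide margin. Equivalent positive programs need size $2^{n^{1-\varepsilon}}$ even with $n^{\delta/\log\log n}$ variables. Thus the converse fails even if one allows quasi-polynomial size and polylogarithmically many variables. For each fixed number of variables, the worst-case size is $2^{\Omega(n)}$.

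This class uses an infinite unary signature. A version for directed graphs has the lower bound $2^{n^{1/3}}$. The converse does hold for signatures consisting of propositional symbols and finitely many unary symbols, and for no others. Section 4 gives the formal statements.

The sentences ask whether certain database elements, one for each leaf of a tree, carry the shares of a recursively shared secret. They have two properties that pull in opposite directions. In a database with $N$ elements, at most $N^3$ intermediate secrets can be reconstructed at any node. A program that knows $N$ can therefore refer to them by short fingerprints. But fewer than $2^h$ leaves reveal nothing about a secret at height $h$. So a program cannot refer to that secret by keeping a few elements in its variables.

The main technical step turns the second observation into a size lower bound. We show that a small program that accepts all the intended models also accepts a certain exponentially large non-model.

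### 1.2 Related work

Lower bounds on rewritings through circuit complexity appear in [3] and in ontology-based data access [4, 10]. Replacing clique by a function such as Tardos's [17] separates polynomial-time evaluation from positive compilation. In that separation, however, the evaluation algorithm depends on negation. Our sentences have monotone circuits of size $(nN)^c$ for a constant $c$. The translation to circuits therefore gives no superpolynomial bound for them once $c$ variables are allowed.

Grohe and Schweikardt [13], Vinall-Smeeth [20], and Uezato and Nakamura [18] prove exponential succinctness gaps without circuit lower bounds, and their target logics include negation. In each of these gaps the succinct formulas themselves have a fixed number of variables. We need a single tractable class that resists every fixed number.

Our upper bound uses the Loomis–Whitney inequality [15] as in the theory of fractional edge covers [1, 12], together with hashing modulo primes [8]. A fractional cover can be rounded to an integral one at a logarithmic loss, so fractional covers alone suggest only a logarithmic gap in the number of variables. The larger gap comes from replicated secret sharing [14], composed along a tree as in [2].

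The lower bound is related to lifting theorems [7, 9, 16]. Its pruning step resembles the thickness argument of Raz and McKenzie [16], and it uses the standard extractor property of the inner product [6]. The additional difficulty is that a program can keep entire database elements in its variables. It then has too many configurations for a union bound. Lemma 5.1 overcomes this.

## 2 Preliminaries

### 2.1 Logic and structures

Signatures are relational and may be infinite. Symbols of arity zero are called *propositional*. Structures are finite and nonempty, and equivalence means equivalence on finite structures; this only strengthens the lower bounds.

A formula is *positive* if it is built from relational atoms, equalities, $\top$ and $\bot$ using $\wedge,\vee,\exists,\forall$. It is *existential-positive* if it also avoids $\forall$. Its size $\|\varphi\|$ counts occurrences of atoms, connectives and quantifiers. As in [3], ${\approx}\mathrm{EP}^k$ denotes the existential-positive sentences that are equivalent to an existential-positive sentence with at most $k$ variables.

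We write $[t]=\{1,\dots,t\}$ and $\mathbb F=\mathbb F_2$. Logarithms are to base two.

### 2.2 Programs and circuits

A *positive program* $\Pi$ is a finite set of definitions
$$P(x_1,\dots,x_j):=\psi_P,$$
one for each of a set of new relation symbols $P$. The variables $x_1,\dots,x_j$ are distinct and include the free variables of $\psi_P$. The formula $\psi_P$ is positive and may use both input symbols and defined symbols.

At stage $0$ all defined relations are empty. Stage $\tau+1$ is obtained by evaluating the definitions on stage $\tau$. The program *accepts* a structure if a designated propositional symbol $\mathrm{Goal}$ holds in the resulting least fixed point.

The size of $\Pi$ is $\|\Pi\|=\sum_P\|\psi_P\|$. The program has *$\ell$ variables* if each definition uses at most $\ell$. It is *nonrecursive* if the dependencies between definitions are acyclic, and it is a *Datalog program* if it avoids $\forall$. A positive $\ell$-variable sentence, the target of compilation in [3], is a program with one definition.

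A class $\mathcal L$ of sentences is *monotonically tractable* if there is a polynomial $p$ with the following property. For each $\varphi\in\mathcal L$ and $N\ge1$, a monotone circuit of size at most $p(\|\varphi\|,N)$ decides $\varphi$ on structures with universe $[N]$. The inputs of the circuit are the possible facts over the symbols of $\varphi$.

### 2.3 Sentences from codes

A *block code* is a linear subspace $C\subseteq(\mathbb F^m)^t$. Its length is $q=tm$.

Fix $D\ge1$. A *label* is a matrix in $\mathbb F^{m\times D}$. Let $C^D$ be the set of $q\times D$ matrices all of whose columns belong to $C$. We view $w\in C^D$ as a tuple $(w_1,\dots,w_t)$ of labels. Note that $w\lambda\in C$ for every $\lambda\in\mathbb F^D$.

We use unary symbols $U_{i,p,\beta}$, where $i\in[t]$, $p\in[m]\times[D]$ and $\beta\in\mathbb F$. An element *carries the label $u$ at $i$* if it satisfies $U_{i,p,u(p)}$ for every $p$. A *conflict* is an element that satisfies both $U_{i,p,0}$ and $U_{i,p,1}$ for some $i,p$. In a structure without conflicts, each element carries at most one label at each $i$.

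**Proposition 2.1.** There is a sentence $\varphi_{C,D}\in{\approx}\mathrm{EP}^1$, of size at least $qD$ and at most $O(q^3D)$, that holds exactly when

- there is a conflict, or
- there is $w\in C^D$ such that each $w_i$ is carried at $i$ by some element.

*Proof.* Conflicts are detected by a disjunction of size $\Theta(qD)$. For the second condition, quantify $x_1,\dots,x_t$ and require $U_{i,p,0}(x_i)\vee U_{i,p,1}(x_i)$ for all $i,p$. Then impose at most $q$ parity checks for $C$ on each of the $D$ columns. A parity check has a formula of size $O(q^2)$ in negation normal form. Replace its positive and negative literals by the atoms $U_{i,p,1}(x_i)$ and $U_{i,p,0}(x_i)$, respectively. This is correct on structures without conflicts.

The second condition can also be written as $\bigvee_w\bigwedge_i\exists x\bigwedge_pU_{i,p,w_i(p)}(x)$, which uses one variable. ∎

### 2.4 The codes

Fix $d\ge1$ and put $r=d+1$. Consider the complete $r$-ary tree of height $d$, and write $v1,\dots,vr$ for the children of a node $v$. The *states* at depth $j$ are the vectors in $\mathbb F^{d^j}$. If $a=(a_1,\dots,a_r)$ is a tuple of states at depth $j$, let $a^{-i}$ be the tuple with $a_i$ omitted. We regard $a^{-i}$ as a state at depth $j+1$.

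A *sharing* assigns a state $s_v$ to every node, so that for each inner node $v$ there is a tuple $a$ with
$$s_v=a_1+\dots+a_r\qquad\text{and}\qquad s_{vi}=a^{-i}\quad\text{for all }i\in[r].\tag{1}$$
The state at the root is a single bit, the *secret*. The states at the leaves form the *leaf word*.

Sharings form a vector space. The states $s_{v1}$ and $s_{v2}$ determine $a$, so the leaf word determines the whole sharing.

Let $C_d$ be the set of leaf words of sharings with secret $0$. It is a block code with
$$t=(d+1)^d,\qquad m=d^d,\qquad q=(d(d+1))^d .$$
Write $\varphi_{d,D}=\varphi_{C_d,D}$, and let
$$\mathcal L_0=\{\varphi_{d,D}\mid d,D\ge1\}.$$
We obtain the parity checks by Gaussian elimination, so $\varphi_{d,D}$ can be constructed in time polynomial in $qD$.

**Lemma 2.2.** There is a word $y\in(\mathbb F^m)^t\setminus C_d$ that agrees, on every set of fewer than $2^d$ blocks, with some word of $C_d$.

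*Proof.* Let $v$ be a node of height $h$, let $s$ be a state for $v$, and let $J$ be a set of fewer than $2^h$ leaves below $v$. We claim that the subtree at $v$ has a sharing with $s_v=s$ that vanishes on $J$.

For $h=0$, the set $J$ is empty. For $h>0$, at most one child has $2^{h-1}$ or more leaves of $J$ below it. Let $vi$ be that child, or any child if there is none. Put $a_i=s$ and $a_j=0$ for $j\ne i$. Then $a^{-i}=0$, and we use the zero sharing below $vi$. The induction hypothesis handles the other children.

Now let $y$ be any leaf word with secret $1$, so that $y\notin C_d$. Given $J$, the claim provides a leaf word $z$ with secret $1$ that vanishes on $J$. Then $y-z$ lies in $C_d$ and agrees with $y$ on $J$. ∎

## 3 Upper bounds

### 3.1 Evaluation in polynomial time

In this section, states at depth $j$ are matrices in $\mathbb F^{d^j\times D}$. Condition (1) is checked column by column. Hence $C_d^D$ consists of the leaf words of matrix-valued sharings whose root state is $0$.

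Let $\mathbf A$ be a structure without conflicts. For a leaf $i$, let $R_i$ be the set of labels carried at $i$ in $\mathbf A$. For an inner node $v$, put
$$Y_v=\{a\mid a^{-i}\in R_{vi}\text{ for all }i\in[r]\},\qquad R_v=\{a_1+\dots+a_r\mid a\in Y_v\}.$$
Then $\mathbf A\models\varphi_{d,D}$ if and only if $0\in R_{\mathrm{root}}$.

**Lemma 3.1.** If $\mathbf A$ has at most $N$ elements, then $|R_v|\le N^3$ for every node $v$.

*Proof.* At a leaf we have $|R_i|\le N$. The Loomis–Whitney inequality [15] states that a finite set $Y$ of $r$-tuples satisfies
$$|Y|^{r-1}\le\prod_{i=1}^r|\{a^{-i}\mid a\in Y\}|.$$
Consequently $|R_v|\le|Y_v|\le(\max_i|R_{vi}|)^{1+1/d}$. The tree has height $d$, and $(1+1/d)^d<3$. ∎

For states $s,s'$ at the children of a node, let $a(s,s')$ be the tuple whose first entry is the first entry of $s'$ and whose remaining entries are those of $s$. Every tuple $a$ equals $a(a^{-1},a^{-2})$.

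**Theorem 3.2.** Given $\varphi\in\mathcal L_0$ and $\mathbf A$, one can decide in polynomial time whether $\mathbf A\models\varphi$.

*Proof.* Recover $d$ and $D$ by constructing the candidate sentences with $qD\le\|\varphi\|$. Accept if there is a conflict. Otherwise compute the sets $R_v$ bottom-up. To find $Y_v$, test the at most $|A|^6$ tuples $a(s,s')$ with $s\in R_{v1}$ and $s'\in R_{v2}$. The tree has at most $2t$ nodes, and each state has at most $mD$ bits. ∎

### 3.2 One variable, given a bound on the database size

We now implement this algorithm without negation.

A *register* is a family of truth values $Z_{p,\beta}$, indexed by bit positions $p$ and bits $\beta$. It *contains* a string $z$ if all the values $Z_{p,z(p)}$ are true. It *lies within* $z$ if all its other values are false. It is *total* if $Z_{p,0}\vee Z_{p,1}$ holds for every $p$.

**Lemma 3.3.** If $f:\mathbb F^k\to\mathbb F$ has a Boolean circuit of size $S$, then there is a monotone circuit $f^+$ on registers, of size $O(S+k)$, with these properties.

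1. If $Z$ contains $z$ and $f(z)=1$, then $f^+(Z)=1$.
2. If $f^+(Z)=1$, then $Z$ is total. If in addition $Z$ lies within $z$, then $f(z)=1$.

*Proof.* Push negations to the inputs, replace literals by register entries, and conjoin the test for totality. On the register that both contains and lies within $z$, this circuit outputs $f(z)$. The claims follow by monotonicity. ∎

We apply the lemma to functions of several strings by concatenating their registers.

**Theorem 3.4.** From $\varphi\in\mathcal L_0$ and $N\ge1$ one can compute, in time polynomial in $\|\varphi\|$ and $N$, a nonrecursive one-variable Datalog program that agrees with $\varphi$ on all structures with at most $N$ elements. In particular, $\mathcal L_0$ is monotonically tractable.

*Proof.* The program accepts if there is a conflict. So consider a structure $\mathbf A$ without conflicts and with at most $N$ elements.

Read states as integers below $2^{mD}$. Call a prime $\pi$ *good* if, for each $v$, the members of $R_v$ are distinct modulo $\pi$. By Lemma 3.1 there are at most $2tN^6$ differences to consider, and each has at most $mD$ prime factors. Hence the set $\mathcal P$ of the first $2tmDN^6+1$ primes contains a good one. All primes in $\mathcal P$ are polynomially bounded.

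For each $\pi\in\mathcal P$, each node $v$ and each residue $e$ modulo $\pi$, we define a register $Z^{v,e}$ of propositional symbols. We omit $\pi$ from the notation.

For a leaf $i$, let $f(u)$ test whether $u\equiv e\pmod\pi$ and $u(p)=\beta$. Put
$$Z^{i,e}_{p,\beta}:=\exists x\; f^+\bigl((U_{i,p',\beta'}(x))_{p',\beta'}\bigr).$$

For an inner node $v$, let $g(s,s')$ test whether the sum of the entries of $a(s,s')$ has residue $e$ and has bit $\beta$ at position $p$. Let $h_i(s,s',s'')$ test whether $a(s,s')^{-i}=s''$. Put
$$Z^{v,e}_{p,\beta}:=\bigvee_{e_1,e_2}\Bigl(g^+(Z^{v1,e_1},Z^{v2,e_2})\wedge\bigwedge_{i\in[r]}\bigvee_{e'}h_i^+(Z^{v1,e_1},Z^{v2,e_2},Z^{vi,e'})\Bigr).$$

Each circuit gate receives its own definition. The result is a nonrecursive one-variable program of polynomial size. We prove two claims by induction on the height of $v$.

*(a) For every $\pi$ and every $s\in R_v$, the register $Z^{v,\,s\bmod\pi}$ contains $s$.*

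At a leaf, use an element that carries $s$. At an inner node, choose $a\in Y_v$ with sum $s$, and use the residues of the states $a^{-i}$. In both cases Lemma 3.3(1) applies.

*(b) If $\pi$ is good and $Z^{v,e}_{p,\beta}$ holds, then some $s\in R_v$ has residue $e$ and satisfies $s(p)=\beta$.*

Since $\pi$ is good, (b) implies that a register $Z^{v,e}$ with a true entry lies within a single member of $R_v$. At a leaf, (b) follows from Lemma 3.3(2) and the absence of conflicts. At an inner node, take a true disjunct. The registers that witness it are total, so by induction each lies within a state of the corresponding set $R_{vi}$. Let $s\in R_{v1}$ and $s'\in R_{v2}$ be the states for $e_1$ and $e_2$. The tests $h_i$ give $a(s,s')\in Y_v$. The test $g$ shows that the sum of this tuple has the required residue and bit.

Finally, let the program accept if $Z^{\mathrm{root},0}$ contains the zero state for every $\pi\in\mathcal P$. If $0\in R_{\mathrm{root}}$, this holds by (a). The converse follows from (b), applied to a good prime.

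Instantiating the variable over $[N]$ turns the program into a monotone circuit. ∎

## 4 Classification theorems

We now state the main results. Their proofs refer forward to Theorem 5.2 and Lemma 5.4.

**Theorem 4.1.** The class $\mathcal L_0\subseteq{\approx}\mathrm{EP}^1$ can be evaluated in polynomial time and is monotonically tractable. Writing $n=\|\varphi\|$, the following hold.

1. For every $\varepsilon>0$ there are $\delta>0$ and infinitely many $\varphi\in\mathcal L_0$ such that every equivalent positive program with at most $n^{\delta/\log\log n}$ variables has size at least $2^{n^{1-\varepsilon}}$.
2. For every $\ell\ge1$ there are $\gamma>0$ and infinitely many $\varphi\in\mathcal L_0$ such that every equivalent positive program with $\ell$ variables has size at least $2^{\gamma n}$.

*Proof.* The upper bounds are Theorems 3.2 and 3.4. By Lemma 2.2 and Theorem 5.2, a positive program that is equivalent to $\varphi_{d,D}$ and has fewer than $2^d$ variables has size at least
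$$2^{D/(8q)-5q^2}.$$

For (2), fix $d$ with $2^d>\ell$ and let $D$ grow. Then $n=\Theta(D)$.

For (1), assume $\varepsilon<1$, fix an integer $b\ge5/\varepsilon$, put $D=q^b$, and let $d$ grow. Then $n=O(q^{b+3})$, so $n^{1-\varepsilon}=O(q^{b-2})$. This is eventually smaller than $q^{b-1}/8-5q^2$. Moreover $\log n=\Theta(d\log d)$, so $d=\Omega(\log n/\log\log n)$. ∎

The bound in (2) is optimal up to the constant $\gamma$. Indeed, every sentence of size $n$ in ${\approx}\mathrm{EP}^k$ has an existential-positive $k$-variable equivalent of size $2^nn^{O(1)}$ [3].

**Theorem 4.2.** Let $\sigma$ be a signature.

- Suppose that $\sigma$ consists of propositional symbols and finitely many unary symbols. Then the sentences of every monotonically tractable class of existential-positive $\sigma$-sentences have equivalent nonrecursive one-variable Datalog programs of polynomial size.
- Otherwise, there are $\delta>0$ and a class $\mathcal L\subseteq{\approx}\mathrm{EP}^2$ of $\sigma$-sentences with the following properties. The class can be evaluated in polynomial time and is monotonically tractable. For infinitely many $\varphi\in\mathcal L$, with $n=\|\varphi\|$, every equivalent positive program with at most $n^{\delta/\log\log n}$ variables has size at least $2^{n^{1/3}}$.

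*Proof.* In the first case, associate with $\mathbf A$ a structure $\mathbf A^\flat$ whose elements are all the sets $X$ of unary symbols. Propositional symbols keep their values. Let $U(X)$ hold if $U\in X$ and $\mathbf A\models\exists x\bigwedge_{U'\in X}U'(x)$.

Mapping each element to the set of unary symbols it satisfies is a homomorphism $\mathbf A\to\mathbf A^\flat$. Mapping each $X$ to a witness, or to any element if it has none, is a homomorphism back. So the two structures satisfy the same existential-positive sentences. The universe of $\mathbf A^\flat$ has constant size, and its facts are defined in $\mathbf A$ by one-variable sentences of constant size. Substitute these sentences into the monotone circuit for that universe, and introduce one definition for each gate.

In the second case, $\sigma$ has infinitely many unary symbols or a symbol of arity at least two. If it has infinitely many unary symbols, apply Theorem 4.1; all other symbols can be interpreted as empty.

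If it has a symbol of arity at least two, take the sentences $\widehat\varphi$ of Lemma 5.4 for $\varphi\in\mathcal L_0$. They arise by substituting two-variable existential-positive formulas for unary atoms. Hence they belong to ${\approx}\mathrm{EP}^2$ and inherit both upper bounds.

Put $n_0=\|\varphi\|$ and $n=\|\widehat\varphi\|$, so that $n_0\le n=O(n_0^2)$. Apply Theorem 4.1(1) with $\varepsilon=1/4$, and let $\delta$ be one third of the resulting constant. For the sufficiently large sentences provided there, Lemma 5.4 shows that a program $\Pi$ for $\widehat\varphi$ with $\ell\le n^{\delta/\log\log n}$ variables satisfies
$$\log\|\Pi\|\ge n_0^{3/4}-O(\ell\log n_0)\ge n^{1/3}.\qquad∎$$

## 5 Lower bounds

Each $w\in C^D$ gives a small model of $\varphi_{C,D}$. For $y\notin C$ and $\lambda\in\mathbb F^D$, taking at each $i$ all labels $u$ with $u\lambda=y_i$ gives a non-model. We will transfer an accepting computation from the models to such a non-model.

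Whenever the program asks for a new witness, we change $w$ so that the witness belongs to the non-model. The change must preserve the labels currently held in variables and the truth of the current subformula. It must also be repeatable without limit.

### 5.1 A steering lemma

Let $C^*$ be the dual space of $C$. For $f\in C^*$ and $w\in C^D$, let $f(w)\in\mathbb F^D$ be the result of applying $f$ to each column. Thus $f(w\lambda)=\langle f(w),\lambda\rangle$.

For a subspace $V\subseteq C^*$, a *$V$-cell* is a class of the equivalence relation "$f(w)=f(w')$ for all $f\in V$" on $C^D$. We use three elementary facts.

- All $V$-cells have the same size.
- If $f\notin V$, then $f(w)$ is uniformly distributed as $w$ ranges over a $V$-cell.
- A $V$-cell lies in exactly one $V'$-cell for each $V'\subseteq V$, and in no other cells.

The whole space is the only $\{0\}$-cell, and the $C^*$-cells are the singletons.

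**Lemma 5.1 (steering).** Let $\dim C\le q$, where $q\ge1$. Let $W_1,\dots,W_K\subseteq C^D$ with $W_1=C^D$, and suppose that
$$D\ge4q\log K+18q^3 .$$
Then there are $\lambda\in\mathbb F^D$ and a nonempty set $W^\circ\subseteq C^D$ with the following property.

Let $w\in W^\circ\cap W_k$, let $V\subseteq C^*$ be a subspace, and let $c\in C$ satisfy $f(c)=f(w\lambda)$ for all $f\in V$. Then the $V$-cell of $w$ contains some $w'\in W^\circ\cap W_k$ with $w'\lambda=c$.

*Proof.* The space $C^*$ has at most $\Lambda=2^{q^2}$ subspaces. Put
$$\rho=\frac1{2K\Lambda},\qquad\theta=\frac{\rho}{8\Lambda}.$$

*Step 1: pruning.* Start with $W^*=C^D$. As long as there are an index $k$ and a cell $Q$ with
$$0<|W^*\cap W_k\cap Q|<\rho|Q|,$$
delete this intersection from $W^*$. Each pair $(k,Q)$ is used at most once. For fixed $V$, the $V$-cells partition $C^D$. So at most a $K\Lambda\rho=1/2$ fraction of $C^D$ is deleted.

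Write $W_k^*=W^*\cap W_k$ for the final sets. If $W_k^*$ meets a cell, then it occupies at least a $\rho$ fraction of that cell.

*Step 2: choosing $\lambda$.* Suppose that a $V$-cell $Q$ meets $W_k^*$, and let $f\notin V$. Since $f$ is uniformly distributed on $Q$, the set
$$S(k,Q,f)=\{f(w)\mid w\in W_k^*\cap Q\}$$
has at least $\rho2^D$ elements.

Say that $\lambda$ *splits* such a set $S$ if $\langle\cdot,\lambda\rangle$ takes each of its two possible values on at least a quarter of $S$. By Parseval's identity,
$$\sum_{\lambda\in\mathbb F^D}\Bigl(\frac1{|S|}\sum_{z\in S}(-1)^{\langle z,\lambda\rangle}\Bigr)^2=\frac{2^D}{|S|}\le\frac1\rho .$$
A vector that does not split $S$ contributes more than $1/4$ to this sum. So there are at most $4/\rho$ such vectors.

Call $w\in C^D$ *bad* for $\lambda$ if there are $k$, $V$ and $f\notin V$ such that the $V$-cell $Q$ of $w$ meets $W_k^*$ and $\lambda$ does not split $S(k,Q,f)$. Each $w$ is bad for at most $K\Lambda2^q\cdot4/\rho=2^{q+1}\rho^{-2}$ vectors $\lambda$. By averaging, fix a $\lambda$ for which the fraction of bad matrices is at most
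$$2^{q+1-D}\rho^{-2}\le\theta^{q+1}.\tag{2}$$
Inequality (2) is equivalent to $D\ge(q+3)\log K+2q^3+4q^2+5q+7$, which follows from the hypothesis.

*Step 3: safe cells.* Call a $V$-cell *light* if at most a $\theta^{\,q+1-\dim V}$ fraction of it is bad. Call a cell *safe* if every cell containing it, including itself, is light. By (2), the whole space is safe. Every cell that contains a safe cell is safe.

*Claim.* Let $Q$ be a safe $V$-cell that meets $W_k^*$, let $f\notin V$, and let $\beta\in\mathbb F$. Then there is $z\in\mathbb F^D$ with $\langle z,\lambda\rangle=\beta$ such that the cell $Q_z=\{w\in Q\mid f(w)=z\}$ is safe and meets $W_k^*$.

Since $Q$ is light, it has a member that is not bad. Therefore $\lambda$ splits $S(k,Q,f)$. Hence, for at least a $\rho/4$ fraction of all $z\in\mathbb F^D$, we have $\langle z,\lambda\rangle=\beta$ and $Q_z$ meets $W_k^*$.

It remains to bound the probability that $Q_z$ is unsafe for uniformly random $z$. Consider a subspace $V'\subseteq V+\langle f\rangle$. If $V'\subseteq V$, then the $V'$-cell containing $Q_z$ contains $Q$, and so it is light.

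Otherwise put $V''=V'\cap V$. Then $V'=V''+\langle f+g\rangle$ for some $g\in V$, and $\dim V'=\dim V''+1$. Let $Q''$ be the $V''$-cell containing $Q$; it is light. The function $g$ is constant on $Q$. So the $V'$-cell containing $Q_z$ is uniformly distributed among the $V'$-cells that partition $Q''$. Its expected bad fraction is thus at most $\theta^{\,q+2-\dim V'}$. By Markov's inequality, it fails to be light with probability at most $\theta$.

Summing over $V'$, the cell $Q_z$ is unsafe with probability at most $\Lambda\theta=\rho/8$. This is less than $\rho/4$, which proves the claim.

*Step 4: conclusion.* Let $W^\circ$ consist of those $w\in W^*$ for which $\{w\}$ is safe. Take $w,k,V,c$ as in the statement. The $V$-cell of $w$ is safe and meets $W_k^*$.

Extend a basis of $V$ to a basis of $C^*$. Apply the claim to each new basis vector $f$ in turn, with $\beta=f(c)$. We arrive at a safe singleton $\{w'\}$ inside the $V$-cell of $w$, with $w'\in W_k^*$. The vectors $w'\lambda$ and $c$ have the same value under every basis functional, so they are equal.

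The same procedure, started from the whole space with $k=1$ and $c=0$, shows that $W^\circ$ is nonempty. ∎

### 5.2 Unary signatures

**Theorem 5.2.** Let $C\subseteq(\mathbb F^m)^t$ be a block code of length $q$, and let $\ell\ge1$. Suppose that some $y\notin C$ agrees with a word of $C$ on every set of at most $\ell$ blocks. Let $\Pi$ be a positive program with $\ell$ variables that agrees with $\varphi_{C,D}$ on all structures with at most $t2^{mD}+1$ elements. Then
$$\|\Pi\|\ge2^{D/(8q)-5q^2}.$$

*Proof.* Since $y\notin C$, we have $\ell<t\le q$.

For $w\in C^D$, let $\mathbf A_w$ have universe $[t]\cup I$, where $I$ is a set of $\ell$ additional elements. Element $i\in[t]$ satisfies exactly the symbols $U_{i,p,w_i(p)}$. The elements of $I$ satisfy no symbol, and we call them *blank*. Each $\mathbf A_w$ is a model of $\varphi_{C,D}$ with fewer than $2t$ elements, so $\Pi$ accepts it.

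On these structures $\Pi$ reaches its fixed point by stage $T=\|\Pi\|(t+\ell)^\ell$. Let $\chi$ be a subformula of a definition, let $0\le\tau\le T$, and let $\alpha$ assign elements of $[t]\cup I$ to the free variables of $\chi$. Define
$$W(\chi,\tau,\alpha)=\{w\in C^D\mid \chi[\alpha]\text{ holds in }\mathbf A_w\text{ with the relations of stage }\tau\}.$$
Together with $C^D$, these are at most $1+T(T+1)\le3T^2$ sets.

Suppose for a contradiction that $\log\|\Pi\|<D/(8q)-5q^2$. Since $\ell\log(t+\ell)\le q^2$, we obtain
$$4q\log(3T^2)+18q^3\le8q+8q\log\|\Pi\|+26q^3\le D.$$
So Lemma 5.1 applies to these sets, and provides $\lambda$ and $W^\circ$.

Let $\mathbf B$ consist of one blank element and all pairs $(i,u)$, where $i\in[t]$ and $u$ is a label with $u\lambda=y_i$. The element $(i,u)$ satisfies exactly the symbols $U_{i,p,u(p)}$. This structure has at most $t2^{mD}+1$ elements and no conflicts. If it carried all the labels of some $w\in C^D$, we would have $y=w\lambda\in C$. Therefore $\mathbf B\not\models\varphi_{C,D}$.

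We show that $\Pi$ nevertheless accepts $\mathbf B$. Interpret the defined symbols in $\mathbf B$ by their least fixed point.

*Claim.* Let $w\in W^\circ\cap W(\chi,\tau,\alpha)$, and suppose that $w_i\lambda=y_i$ for every $i\in[t]$ in the range of $\alpha$. Let $\iota$ be any map from the range of $\alpha$ to $B$ that sends each such $i$ to $(i,w_i)$. Then $\mathbf B\models\chi[\iota\circ\alpha]$.

Note that $\iota$ is arbitrary on blank elements. We use induction on $\tau$ and, for fixed $\tau$, on $\chi$. Assignments and maps are restricted as needed, and quantifiers that bind no occurrence can be ignored.

- **Input atoms, equalities, $\top$, $\bot$.** These are preserved by $\iota$.

- **Conjunction and disjunction.** Apply the induction hypothesis with the same $w$.

- **Defined atoms.** If an atom with symbol $P$ holds at stage $\tau$, then $\tau\ge1$ and $\psi_P$ holds on its arguments at stage $\tau-1$. By induction, $\psi_P$ holds on their images in $\mathbf B$. Hence so does $P$.

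- **$\chi=\forall x\,\chi'$.** The range of $\alpha$ has fewer than $\ell$ elements, so it misses some $e\in I$. We have $w\in W(\chi',\tau,\alpha[x\mapsto e])$. For any $b\in B$, extend $\iota$ by $e\mapsto b$ and apply the induction hypothesis.

- **$\chi=\exists x\,\chi'$.** Choose an extension $\alpha'$ of $\alpha$ with $w\in W(\chi',\tau,\alpha')$. Let $J\subseteq J'$ be the intersections of $[t]$ with the ranges of $\alpha$ and $\alpha'$. Since $|J'|\le\ell$, some $c\in C$ agrees with $y$ on $J'$. In particular, $c$ agrees with $w\lambda$ on $J$.

  Apply Lemma 5.1 with $V$ spanned by the coordinate functionals of the blocks in $J$. We obtain $w'\in W^\circ\cap W(\chi',\tau,\alpha')$ such that $w'_i=w_i$ for $i\in J$ and $w'\lambda=c$. Hence $w'_i\lambda=y_i$ for all $i\in J'$, and $\iota$ extends to a map of the required form for $w'$ and $\alpha'$. The induction hypothesis now supplies a witness in $\mathbf B$.

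This proves the claim. Apply it to $\psi_{\mathrm{Goal}}$, stage $T$, the empty assignment and any $w\in W^\circ$. It follows that $\Pi$ accepts $\mathbf B$, a contradiction. ∎

**Remark 5.3.** Theorem 5.2 also holds for Datalog programs with inequalities and negated input atoms. As there are no universal quantifiers, we may take $I=\emptyset$. The maps $\iota$ are then embeddings, so they preserve these literals too.

### 5.3 Signatures with a symbol of arity at least two

We encode unary symbols by oriented paths, using a variant of the gadget in [3].

**Lemma 5.4.** Let $\sigma$ contain a symbol of arity at least two, and let $\varphi\in\mathcal L_0$ have size $n$. By substituting two-variable existential-positive formulas for the atoms of $\varphi$, one obtains a $\sigma$-sentence $\widehat\varphi$ of size $O(n^2)$ with the following property. Every positive $\ell$-variable program $\Pi$ equivalent to $\widehat\varphi$ yields a positive $\ell$-variable program equivalent to $\varphi$, of size at most $\|\Pi\|\,n^{O(\ell)}$.

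*Proof.* First let $\sigma=\{E\}$ with $E$ binary. Number the unary symbols of $\varphi$ as $U_1,\dots,U_M$, where $M\le n$.

Let $\Gamma_j$ be the oriented path consisting of $j+1$ forward edges, one backward edge, and $M+2-j$ forward edges. A two-variable formula $\eta_j(x)$ of size $O(M)$ says that $\Gamma_j$ has a homomorphic image starting at $x$. Obtain $\widehat\varphi$ by substituting $\eta_j$ for $U_j$.

Glue the paths at their initial vertices, forming a graph with vertex set $G$ and root $o$. For a structure $\mathbf A$ over $U_1,\dots,U_M$, let $\widehat{\mathbf A}$ have universe $A\times G$. On $\{a\}\times G$, include the edges of $\Gamma_j$ exactly when $a\in U_j^{\mathbf A}$.

We check that $\eta_j$ holds exactly at the elements $(a,o)$ with $a\in U_j^{\mathbf A}$. It clearly holds there. For the converse, assign levels so that $o$ has level $0$ and each edge raises the level by one. All levels lie between $0$ and $M+2$, so an image of $\Gamma_j$ must start at some $(a,o)$. All its later vertices have positive level. It therefore stays in a single copy of some $\Gamma_{j'}$, and ends at the far end of that copy, the only vertex there of level $M+2$. Both paths have $M+4$ edges. Their orientations must thus coincide, and $j=j'$.

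Blank elements do not affect $\varphi$. Hence $\widehat{\mathbf A}\models\widehat\varphi$ if and only if $\mathbf A\models\varphi$.

It remains to simulate $\Pi$ on $\widehat{\mathbf A}$ inside $\mathbf A$. Introduce a defined symbol for every subformula of $\Pi$ and every choice of $G$-coordinates for its free variables. Its arguments are the $A$-coordinates.

- An edge from $(x,g)$ to $(x',g')$ becomes $x=x'\wedge U_j(x)$ if $(g,g')$ is an edge of $\Gamma_j$, and becomes $\bot$ if it is an edge of no path.
- An equality becomes $x=x'$ if $g=g'$, and $\bot$ otherwise.
- A quantifier becomes the same quantifier over $A$, together with a disjunction or conjunction over $G$.
- Connectives are kept, and a defined atom refers to the corresponding symbol for its defining formula.

The new program has $\ell$ variables and size $O(\|\Pi\|\,|G|^{\ell+1})$, where $|G|=O(n^2)$.

For general $\sigma$, fix a symbol $R$ of arity at least two and write $R(x,x',\dots,x')$ for $E(x,x')$. In $\widehat{\mathbf A}$, let $R$ contain only these tuples, and let all other symbols be empty. Every atom is then false or expressible by $E$ and equalities, so the same simulation applies. ∎

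## 6 Compilation with a bound on the database size

The rewritings of Theorem 3.4 grow polynomially with $N$. One might hope that a polylogarithmic dependence would suffice, perhaps with more variables. For a fixed number of variables, it does not.

**Theorem 6.1.** Fix $d\ge1$ and $1\le\ell<2^d$. There is $\gamma>0$ such that, for all $D$ and all $N\le2^D$, every positive $\ell$-variable program that agrees with $\varphi_{d,D}$ on structures with at most $N$ elements has size $\Omega(N^\gamma)$.

*Proof.* We may assume that $N$ is large. Let $D'$ be the largest integer with $t2^{mD'}+1\le N$. Then $D'\le D$ and $D'=(\log N)/m-O(1)$.

For positions $p$ in the last $D-D'$ columns, replace $U_{i,p,0}$ by $\top$ and $U_{i,p,1}$ by $\bot$. The zero column is a codeword, so the resulting program agrees with $\varphi_{d,D'}$ on structures with at most $N$ elements. Lemma 2.2 and Theorem 5.2 give the claim with $\gamma=1/(8qm)$. ∎

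For such $d$ and $\ell$, and for $\|\varphi_{d,D}\|\le N\le2^D$, the smallest $\ell$-variable rewriting valid up to size $N$ therefore has size $N^{\Theta(1)}$. On any given database this cost is polynomial in the input, so it does not obstruct evaluation. A rewriting that is correct on all databases must pay it for exponentially large $N$.

Our lower bounds do not cover rewritings with unrestricted negation. We also leave open whether some monotonically tractable class requires exponential size with as many as $n^{\Omega(1)}$ variables.

## References

[1] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4), 2013.

[2] J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[3] C. Berkholz, H. Chen. Compiling existential-positive queries to bounded-variable fragments. *PODS*, 2019. arXiv:2611.26869.

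[4] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. *J. ACM* 65(5), 2018.

[5] H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.* 15(1), 2014.

[6] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17(2), 1988.

[7] S. F. de Rezende, M. Vinyals. Lifting with colourful sunflowers. *CCC*, 2025.

[8] M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31(3), 1984.

[9] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

[10] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213, 2014.

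[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[12] M. Grohe, D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.

[13] M. Grohe, N. Schweikardt. The succinctness of first-order logic on linear orders. *Log. Methods Comput. Sci.* 1(1), 2005.

[14] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[15] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.

[16] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19(3), 1999.

[17] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8(1), 1988.

[18] Y. Uezato, Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.

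[19] M. Y. Vardi. On the complexity of bounded-variable queries. *PODS*, 1995.

[20] H. Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. *LICS*, 2024. arXiv:2311.15885.
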